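# AdaGrad and Adam Can Diverge on Poisson Regression and on a Coercive Semialgebraic Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods that never evaluate the objective can diverge when the gradient is only locally Lipschitz continuous. The examples that establish this have infinitely many pieces, placed along the iterates of one method, so they do not show that any data science problem is affected. We show that coordinatewise AdaGrad, RMSProp, Adam and AMSGrad can drive the loss of a strictly convex Poisson regression to infinity, for an open set of covariates and initial points. We then construct one coercive, twice continuously differentiable, piecewise polynomial objective on which all of these methods diverge for all hyperparameters, from a set of initial points of positive measure. Finally, we identify the geometric cause. Among smooth, strictly convex norms in dimension at least three, normalized steepest descent and AdaGrad-Norm are reliable on coercive convex problems if and only if the norm comes from an inner product.

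## 1. Introduction

Adaptive methods such as AdaGrad [7] and Adam [14] are popular in data science because they need neither objective evaluations nor smoothness constants. When the gradient is globally Lipschitz continuous, deterministic AdaGrad indeed converges without tuning, on convex problems [19] and nonconvex ones [8]. Varner and Patel [20] observed that common data science problems violate this assumption. Building on [15], they constructed objectives with locally Lipschitz gradients on which many methods, including AdaGrad, send the objective to infinity. They called this *catastrophic divergence* (see also [21]).

Those objectives have one bump for each iterate, and they change with the method and its hyperparameters. Data science objectives are given by finite formulas and are often convex or semialgebraic. Catastrophic divergence could therefore be an artifact of working with too large a class of functions.

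Other results do not settle the matter. The examples for Adam in [16, 24] change the loss from one iteration to the next, and AMSGrad was introduced in [16] as a remedy. The deterministic example for sign descent in [13] is nonsmooth, and the method stalls on it. Wang et al. [22] show that scalar AdaGrad needs a restricted learning rate on nonconvex generalized smooth problems. Besançon and Le [3] study iterate convergence of AdaGrad on generalized smooth convex problems and give a nonconvex example where it fails. For semialgebraic objectives, the standard guarantees assume bounded iterates [6] or step sizes that are small enough for a given bounded set of initial points [11].

We show that catastrophic divergence survives both convexity and semialgebraicity (Table 1). To our knowledge, these are the first examples in which coordinatewise AdaGrad or AMSGrad, given exact gradients, diverges on a coercive smooth objective of either kind.

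**Table 1.** The divergence examples. All objectives are coercive and have locally Lipschitz gradients.

| Objective | Methods | Hyperparameters | Initial points | Details |
|---|---|---|---|---|
| Poisson regression, three observations | AdaGrad, RMSProp, Adam, AMSGrad | Constant learning rate, large relative to the covariates; no bias correction | Open set, jointly with the covariates | Theorem 3.1 |
| One piecewise polynomial on $\mathbb R^4$ | The same, and sign descent | All, with the schedules of Property 2.3 | Positive measure | Theorem 4.2 |
| Ridge-penalized count regression, three observations | Non-Euclidean steepest descent, the methods above, Lion, Shampoo, Muon | Every constant learning rate; no bias correction | Open set | Proposition 5.3, Theorem 5.6 |

The examples share one mechanism. A coordinatewise method answers a large gradient proportional to $(4,-1,-1)$ with a step proportional to $(-1,1,1)$. Three cyclic shifts of this step raise every coordinate, although the three gradients sum to a positive vector. In each coordinate, this is the period-three pattern of Reddi, Kale and Kumar [16]. Here a fixed objective generates the pattern, and the gradients grow fast enough to overwhelm the permanent memory of AdaGrad and AMSGrad.

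## 2. Adaptive Methods without Objective Evaluations

We minimize $F:\mathbb R^n\to\mathbb R$ with gradient $\dot F$. The iterates are $\theta_k$, and $g_k=\dot F(\theta_k)$. A second subscript denotes a coordinate.

**Definition 2.1.** A run *diverges catastrophically* if $F(\theta_k)\to\infty$ and $\|g_k\|_2\to\infty$.

**Definition 2.2.** A *coordinatewise adaptive method* has parameters $\beta\in[0,1)$, $\omega\in[0,1]$, $\epsilon\ge0$ and learning rates $\alpha_k>0$. It measures a real sequence $u$ by one of the seminorms
$$
|u|_k=\Big(\sum_{l\le k}\omega^{k-l}u_l^2\Big)^{1/2}\quad\text{(plain)},\qquad
|u|_k=\max_{t\le k}\Big(\sum_{l\le t}\omega^{t-l}u_l^2\Big)^{1/2}\quad\text{(running maximum)},
$$
and it updates
$$
\theta_{k+1,i}=\theta_{k,i}-\alpha_k\frac{m_{k,i}}{d_{k,i}},\qquad m_k=\sum_{l\le k}\beta^{k-l}g_l,\qquad d_{k,i}=|g_{\cdot,i}|_k+\epsilon_{k,i}.
$$
Here $\epsilon_{k,i}\in[0,\epsilon]$ is determined by $k$ and the gradients seen so far. A coordinate with $d_{k,i}=0$ does not move.

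The definition includes the following methods.

- AdaGrad has $\beta=0$, $\omega=1$ and constant $\alpha_k$. A constant under the square root is absorbed by $\epsilon_{k,i}$.
- Adam has $\omega<1$ and the plain seminorm, and RMSProp is the case $\beta=0$. Bias correction multiplies $\alpha_k$ and $\epsilon_{k,i}$ by factors that are bounded above and away from zero.
- AMSGrad has $\omega<1$ and the running maximum.
- Sign descent has $\beta=\omega=\epsilon=0$ and the plain seminorm.

Section 4 allows the following schedules, where $\xi\in[1/2,1)$.

**Property 2.3.** Either the method is AdaGrad, or $\omega<1$ and $c(k+1)^{-\xi}\le\alpha_k\le C$ for some $c,C>0$.

Throughout, $e_0,e_1,e_2$ is the standard basis of $\mathbb R^3$, and $\mathbf 1=e_0+e_1+e_2$. We set $s_j=\mathbf 1-2e_j$. Indices of three-element families are read modulo $3$.

## 3. Divergence on Poisson Regression

We first describe an escaping orbit of sign descent. We then show that the memory of an adaptive method pulls the iterates toward this orbit.

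### 3.1. Preliminaries

Consider three observations with counts equal to one and linearly independent covariates $x_0,x_1,x_2\in\mathbb R^3$. The negative log-likelihood of the Poisson model with its canonical link is
$$
F(\theta)=\sum_{j=0}^2\Big(e^{\langle x_j,\theta\rangle}-\langle x_j,\theta\rangle\Big).\tag{3.1}
$$
This function is strictly convex and coercive, and its minimizer is $0$.

Let $a_j=5e_j-\mathbf 1$. These vectors are linearly independent, and $\operatorname{sign}(a_j)=-s_j$. Also, $\langle a_j,s_j\rangle=-6$ and $\langle a_i,s_j\rangle=4$ for $i\ne j$. Define $\psi_0=(-1,-5/3,-7/3)$ and $\psi_{k+1}=\psi_k+s_k$. By induction,
$$
\langle a_k,\psi_k\rangle=\frac{2k}3,\qquad \langle a_{k+1},\psi_k\rangle=\frac{2k-10}3,\qquad \langle a_{k+2},\psi_k\rangle=\frac{2k-20}3.\tag{3.2}
$$
Note that $\psi_6=(1,1/3,-1/3)$.

### 3.2. Coordinatewise Adaptive Methods

**Theorem 3.1.** *Fix a coordinatewise adaptive method with $\alpha_k=\alpha$ and $\beta+\omega>0$. For every sufficiently large $K$, the point*
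$$
x_j=\frac K\alpha a_j\quad(j=0,1,2),\qquad \theta_0=\alpha\,(1,1/3,-1/3)
$$
*has a neighborhood in $(\mathbb R^3)^4$ on which the method, applied to (3.1), diverges catastrophically. Moreover, $F(\theta_k)\ge e^{Kk/2}$ for all $k$.*

*Proof.* Let $\rho=e^{-2K/3}$. Let $\nu=1$ if $\beta>0$, and $\nu=2$ otherwise. The symbols $O$ and $o$ refer to $K\to\infty$ and are uniform in $k$. Define
$$
\Delta_{k,j}=\langle x_j,\theta_k\rangle-K\langle a_j,\psi_{k+6}\rangle,\qquad p_{k,j}=\Delta_{k,j}-\Delta_{k,j-1},\qquad H(p)=\sum_{j=0}^2e^{-\nu p_j}.
$$
The vectors $p_k$ lie in the plane $\langle p,\mathbf 1\rangle=0$. On this plane, $H$ has compact sublevel sets and $H(0)=3$. Our neighborhood is given by $\|x_j-(K/\alpha)a_j\|_2<\rho^3$ and $\|\Delta_0\|_\infty<\rho$.

We prove by induction that
$$
H(p_l)\le6\quad(l\ge0),\qquad \|\Delta_l-\Delta_{l-1}\|_\infty\le\rho^{1/2}\quad(l\ge1).\tag{3.3}
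$$
Suppose that (3.3) holds for $l\le k$, and put $\gamma_l=e^{\langle x_l,\theta_l\rangle}$. By (3.2),
$$
\gamma_0\ge\rho^{-6}/2,\qquad \gamma_{l-1}/\gamma_l=\rho\, e^{-p_{l,l}}(1+o(1)).\tag{3.4}
$$
The other two exponentials at time $l$ are $O(\rho^5\gamma_l)$. Therefore
$$
g_l=(K/\alpha)\gamma_l\,(a_l+o(1)).
$$
In particular, $|g_{l-1,i}/g_{l,i}|=O(\rho)$, and the two seminorms of Definition 2.2 agree. For $k\ge1$, it follows that
$$
\frac{m_{k,i}}{|g_{k,i}|}=\operatorname{sign}(g_{k,i})+\beta\frac{g_{k-1,i}}{|g_{k,i}|}+O(\beta^2\rho^2),\qquad
\frac{d_{k,i}}{|g_{k,i}|}=1+\frac\omega2\frac{g_{k-1,i}^2}{g_{k,i}^2}+O(\rho^4).
$$
Dividing and using (3.4) gives
$$
\theta_{k+1}-\theta_k=\alpha\big(s_k+\rho^\nu e^{-\nu p_{k,k}}c_k+o(\rho^\nu)\big),\tag{3.5}
$$
where
$$
c_k=\begin{cases}\beta\big(-4e_{k-1}+\tfrac14e_k+e_{k+1}\big)&\text{if }\beta>0,\\[2pt] \omega\big(-8e_{k-1}+\tfrac1{32}e_k-\tfrac12e_{k+1}\big)&\text{if }\beta=0.\end{cases}
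$$
For $k=0$, the step is $\alpha s_0+O(\rho^6)$. In all cases $\Delta_{k+1}-\Delta_k=O(K\rho^\nu)$. This proves the second part of (3.3) at time $k+1$, and it shows that one step changes $p_k$ by $o(1)$.

It remains to control $H$. Since $a_j-a_{j-1}=5(e_j-e_{j-1})$, equation (3.5) yields
$$
p_{k+1,j}-p_{k,j}=K\rho^\nu\big(A_{jk}e^{-\nu p_{k,k}}+o(1)\big),\qquad A_{jk}=5(c_{k,j}-c_{k,j-1}).
$$
The $3\times3$ matrix $A$ is circulant, its columns sum to zero, and its diagonal entry $A_{00}$ is positive. Hence, for every $E\in\mathbb R^3$,
$$
E^\top AE=\frac{A_{00}}2\sum_{i<j}(E_i-E_j)^2.
$$

We have $H(p_1)\le5$. Suppose that $k\ge1$, that (3.3) holds through time $k$, and that $H(p_k)\le5$. Each step changes $p$ by $o(1)$, so (3.3) holds through time $k+3$. With $E_j=e^{-\nu p_{k,j}}$, Taylor's formula over these three steps gives
$$
H(p_{k+3})-H(p_k)=-\nu K\rho^\nu\big(E^\top AE+o(1)\big).
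$$
On the plane, $E^\top AE$ vanishes only at $p=0$. It is therefore bounded away from zero where $4\le H\le5$, and there $H$ decreases. If instead $H(p_k)<4$, the change is $o(1)$. In both cases $H(p_{k+3})\le5$, which completes the induction.

By (3.4), $\gamma_k\ge\gamma_0e^{Kk/2}$ for large $K$. Finally, $F(\theta_k)\ge\gamma_k/2$ and $\|g_k\|_2\ge (K/\alpha)\gamma_k$. ∎

**Remark 3.2.** Translating $\theta$ amounts to adding offsets (log exposures) to the model. With offsets, the same divergence therefore occurs from $\theta_0=0$.

## 4. Divergence on a Semialgebraic Objective

Theorem 3.1 uses exponential growth and a learning rate that is large relative to the covariates. We now remove both features. The objective below is fixed before the method is chosen, it grows polynomially, and the learning rates may vanish.

### 4.1. Preliminaries

On $\mathbb R^3$, define
$$
v_j=21e_j-\mathbf 1,\qquad P_j=11e_j+7e_{j+1}+e_{j+2},\qquad h_j(z)=\langle-3e_j+5e_{j+1}-2e_{j+2},\,z\rangle.
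$$
Then $\operatorname{sign}(v_j)=-s_j$, and direct calculation gives
$$
\begin{gathered}
P_j+\tfrac{19}2s_j=\tfrac32P_{j+1},\qquad \langle v_j,P_j\rangle=212,\qquad\langle v_j,s_j\rangle=-22,\qquad\langle v_j,\mathbf 1\rangle=18,\\
h_j(\mathbf 1)=h_j(P_j)=0,\qquad h_{j+1}(P_j)=-38,\qquad h_j(s_j)=6,\qquad h_{j+1}(s_j)=4.
\end{gathered}\tag{4.1}
$$
Thus a path that follows $s_j$ in the sector $\{h_j>0>h_{j+1}\}$ spirals outward from $P_0$. Within that sector, $\langle v_j,z\rangle$ decreases along the path but stays positive. We use a power of $\langle v_j,z\rangle$ as the objective in each sector and join the sectors by thin transition layers.

Fix $\xi\in[1/2,1)$ and an integer $p\ge2$ with $2p>\xi/(1-\xi)$. Let $S(t)$ equal $0$ for $t\le0$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ for $t\ge1$. For $\theta=(z,w)\in\mathbb R^3\times\mathbb R$, put
$$
N(z)=\|z\|_2^{2p},\qquad \phi_j(z,w)=N(z)\big(N(z)h_j(z)-w\big),
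$$
and define
$$
F(z,w)=\sum_{j=0}^2S(\phi_j)\big(1-S(\phi_{j+1})\big)\langle v_j,z\rangle^q+\|z\|_2^2+\max(w^2-1,0)^3.\tag{4.2}
$$
The even integer $q\ge4$ is chosen below. This function is nonnegative, coercive, twice continuously differentiable, and piecewise polynomial with finitely many semialgebraic pieces. Since $S'$ vanishes outside $(0,1)$,
$$
\dot F(z,w)=\big(q\langle v_j,z\rangle^{q-1}v_j+2z,\ 0\big)\quad\text{if }\phi_j\ge1,\ \phi_{j+1}\le0,\ |w|\le1.\tag{4.3}
$$
The variable $w$ shifts the layers slightly. It will let us show that most runs step over all of them.

For a small $\kappa>0$, we start from $w\in[-1,1]$ and from a point of the open cone
$$
\mathcal C=\{z_0=r_0(P_0+\kappa s_0+u):\ r_0>0,\ \|u\|_\infty<\kappa/2\}.
$$
We fix one such representation of $z_0$.

### 4.2. The Switched Run

We first ignore the layers. The *switched run* proceeds in stages $j=0,1,2,\dots$, where stage $j$ consists of the times $k_j\le k<k_{j+1}$ and $k_0=0$. During stage $j$, the method receives the vector on the right side of (4.3), so $w$ never moves. The time $k_{j+1}$ is the first $k>k_j$ with $\phi_{j+1}(z_k,w)>0$. Path lengths are measured in $\|\cdot\|_\infty$.

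**Lemma 4.1.** *There are absolute constants $\kappa$ and $q$ with the following property. Fix a coordinatewise adaptive method satisfying Property 2.3, and let $r_0$ be sufficiently large. For every $w\in[-1,1]$, all stages are finite, and there are scales $r_j$ with $1.4\le r_{j+1}/r_j\le1.6$ such that:*

1. *$z_{k_j}=r_j(P_j+\tau_j\mathbf 1+u_j)$, where $|\tau_j|\le1/20$ and $\|u_j\|_\infty\le2\kappa$.*
2. *Stage $j$ has path length at most $10r_j$, and $2r_j\le\langle v_j,z_k\rangle\le214r_j$ throughout it.*
3. *Every step of stage $j$ increases $h_j$ by at least $c\,r_j^{-\xi/(1-\xi)}$. The same holds for $h_{j+1}$ at every step of stage $j$ that starts where $h_{j+1}\ge-r_j$.*

*The constant $c>0$ depends only on the method and $\xi$.*

*Proof.* We choose $\kappa$ small, then $q$ large, and then $r_0$ large. Constants in $O(\kappa)$ are absolute. The constants $c,C$ may depend on $q$, $\xi$ and the method. The symbol $o(1)$ refers to $r_0\to\infty$, uniformly in $j$, $k$ and $w$.

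We argue by induction on time. Assume the first two claims and the bounds on the scales up to the iterate $z_k$. They hold at $k=0$.

*Step 1: the steps are bounded.* For a time $l$ in stage $j$, put $\gamma_l=q\langle v_j,z_l\rangle^{q-1}$. By the hypothesis, $\|z_l\|_2$ is comparable to $r_j$, and
$$
g_{l,i}=\gamma_lv_{j,i}(1+o(1)),\qquad \gamma_l\le C\gamma_k\quad(l\le k).
$$
Thus $|m_{k,i}|\le C\gamma_k$ and $d_{k,i}\ge\gamma_k/2$. Every step therefore has length at most $C$.

*Step 2: earlier stages are forgotten.* Let $k_j'$ be the first time at which the path from $z_{k_j}$ has length at least $\kappa r_j$. By Step 1, this length is at most $2\kappa r_j$, and $k_j'-k_j\ge\kappa r_j/C$. For $k_j\le l\le k_j'$, (4.1) gives $h_{j+1}(z_l)\le-37r_j$, so the stage has not ended. For these times it also gives
$$
\gamma_l\ge G:=q(200r_j)^{q-1}.
$$
Since $214/1.4<160$, all times $l<k_j$ satisfy $|g_{l,i}|\le\vartheta G$, where $\vartheta=21(0.8)^{q-1}$.

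Suppose that $k\ge k_j'$ lies in stage $j$ or stage $j+1$. Define
$$
M_k=\sum_{l=k_j}^k\beta^{k-l}\gamma_l,\qquad D_k=\big|(\gamma_l\,1_{l\ge k_j})_l\big|_k,\qquad \sigma_k=\alpha_kM_k/D_k.
$$
Both $M_k$ and $D_k$ are at least $\gamma_k$. The gradients before $k_j$ contribute at most $C\beta^{k-k_j}\gamma_k=o(M_k)$ to $m_{k,i}$. We claim that their seminorm $B_i=|(g_{l,i}1_{l<k_j})_l|_k$ is at most $\kappa D_k$. There are three cases.

- For $\omega<1$ and the plain seminorm, $B_i\le C\omega^{(k-k_j)/2}\gamma_k=o(D_k)$.
- For $\omega<1$ and the running maximum, $B_i\le\vartheta G/\sqrt{1-\omega}$. Since $k_j'-k_j$ is large, $D_k\ge G/(2\sqrt{1-\omega})$. It suffices that $2\vartheta\le\kappa$.
- For AdaGrad, write $b_{l,i}=|g_{\cdot,i}|_l$ and $b_{-1,i}=0$. We have $b_{l,i}\le d_{l,i}\le2b_{l,i}$ and $b_{l,i}^2-b_{l-1,i}^2=g_{l,i}^2$. Hence
$$
\frac{|g_{l,i}|\,|z_{l+1,i}-z_{l,i}|}{2\alpha}\le b_{l,i}-b_{l-1,i}\le\frac{2|g_{l,i}|\,|z_{l+1,i}-z_{l,i}|}{\alpha}.
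$$
The earlier stages have total length at most $25r_j$, so $B_i\le50\vartheta Gr_j/\alpha$. Summing the lower bound over $k_j\le l<k_j'$ gives
$$
\frac{\kappa Gr_j}{4\alpha}\le\sum_ib_{k,i}\le\sum_iB_i+63D_k.
$$
The claim follows if $\vartheta$ is a sufficiently small absolute multiple of $\kappa^2$.

These requirements on $\vartheta$ fix $q$ independently of the method. Also, $\epsilon=o(D_k)$. Consequently, we may discard $\epsilon_{k,i}$ and the gradients before $k_j$, and replace each remaining gradient by $\gamma_lv_j$ or $\gamma_lv_{j+1}$ according to its stage. This changes $m_{k,i}$ by $O(\kappa)M_k$ and $d_{k,i}$ by $O(\kappa)D_k$.

*Step 3: the direction of a step.* If $k\ge k_j'$ lies in stage $j$, Step 2 gives
$$
z_{k+1}-z_k=\sigma_k\big(s_j+O(\kappa)\big).\tag{4.4}
$$
By (4.1), this step increases both $h_j$ and $h_{j+1}$ by at least $\sigma_k$. In stage $0$ there is no earlier history, so (4.4) holds from $k=0$.

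Now let $k$ lie in stage $j+1$. Write $M_k=M'+M''$ for the contributions of stages $j$ and $j+1$. Coordinate $j+2$ equals $-1$ in both $v_j$ and $v_{j+1}$, so this coordinate of $z$ increases by $\sigma_k(1+O(\kappa))$. In the other two coordinates, $d_{k,i}\ge(1-O(\kappa))D_k$ and
$$
m_{k,j+1}\ge-M'-O(\kappa)M_k,\qquad m_{k,j}\ge-M''-O(\kappa)M_k.
$$
Therefore
$$
h_{j+1}(z_{k+1}-z_k)\ge\frac{\alpha_k}{D_k}\big(5M_k-3M'-2M''-O(\kappa)M_k\big)\ge\sigma_k.\tag{4.5}
$$

*Step 4: the steps are not too short.* We have $D_k\le C\gamma_k$ if $\omega<1$, and $D_k\le C\sqrt{k+1}\,\gamma_k$ for AdaGrad. In both cases $\sigma_k\ge c(k+1)^{-\xi}$. By (4.4) in stage $0$ and (4.5) afterward, the step at each time $l\le k$ has length at least $c(l+1)^{-\xi}$.

If $k$ lies in stage $j$, these steps have total length at most $36r_j$. Thus $(k+1)^{1-\xi}\le Cr_j$, and
$$
\sigma_k\ge c\,r_j^{-\xi/(1-\xi)}.
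$$
Since $h_{j+1}(z_k)\ge-r_j$ forces $k>k_j'$, Step 3 now proves the third claim at time $k$.

*Step 5: the induction closes.* Up to time $k_j'$, the second claim follows from the first. For $k\ge k_j'$ in stage $j$, put $t=r_j^{-1}\sum_{l=k_j'}^k\sigma_l$. Summing (4.4) gives
$$
z_{k+1}=r_j\big(P_j+\tau_j\mathbf 1+ts_j+O(\kappa)(1+t)\big).
$$
During the stage $h_{j+1}(z_k)\le1$, so $h_{j+1}(z_{k+1})\le C$. By (4.1), this forces $t\le19/2+O(\kappa)$. The path length is therefore at most $10r_j$, and
$$
\langle v_j,z_{k+1}\rangle/r_j=212+18\tau_j-22t+O(\kappa)\in[2,214].
$$
This proves the second claim. By Step 4, the stage is finite.

At the end of the stage, $-1\le h_{j+1}\le C$, so $t=19/2+O(\kappa)$ and
$$
z_{k_{j+1}}=r_j\big(\tfrac32P_{j+1}+\tau_j\mathbf 1+O(\kappa)\big).
$$
Expand this point in the basis $P_{j+1},\mathbf 1,s_{j+1}$. The coefficient of $s_{j+1}$ is $h_{j+1}(z_{k_{j+1}})/6$, which is bounded by $C$. The other two coefficients define
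$$
r_{j+1}=\big(\tfrac32+O(\kappa)\big)r_j,\qquad \tau_{j+1}=\tfrac23\tau_j+O(\kappa).
$$
For small $\kappa$ and large $r_0$, this proves the first claim for stage $j+1$ and the bounds on $r_{j+1}/r_j$. ∎

### 4.3. Coordinatewise Adaptive Methods

**Theorem 4.2.** *Let $\xi\in[1/2,1)$, and define $F$ and $\mathcal C$ with the constants of Lemma 4.1. For every coordinatewise adaptive method satisfying Property 2.3, there is an $R$ such that the following holds. For each $z_0\in\mathcal C$ with $\|z_0\|_2\ge R$, the run from $(z_0,w)$ diverges catastrophically for all $w\in[-1,1]$ outside a set of Lebesgue measure $O(\|z_0\|_2^{-4})$.*

*Proof.* In stage $j$ of the switched run, $N(z_k)$ is comparable to $r_j^{2p}$. Since $2p>\xi/(1-\xi)$, the increments in Lemma 4.1(3) exceed any fixed multiple of $1/N(z_k)$ once $r_0$ is large. This has two consequences.

First, for $j\ge1$ we have $N(z_{k_j})h_j(z_{k_j})>-1$. Every later iterate of stage $j$ therefore has $Nh_j\ge2$, and hence $\phi_j\ge1$. The same holds throughout stage $0$, because $h_0(z_0)\ge\kappa r_0$. Also, $\phi_{j+1}\le0$ throughout stage $j$. By (4.3), the true run equals the switched run unless
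$$
0<\phi_j(z_{k_j},w)<1\quad\text{for some }j\ge1.\tag{4.6}
$$

Second, fix $z_0$ and the times $k_1,\dots,k_j$. Until the next switch, the iterates do not depend on $w$. Let $k^*$ be the first time after $k_j$ with $Nh_{j+1}>-1$. The switch cannot occur before $k^*$. If it does not occur at $k^*$, then $Nh_{j+1}\ge2$ at the next iterate. Thus $k_{j+1}\in\{k^*,k^*+1\}$. As $w$ varies, $z_{k_j}$ consequently takes at most $2^j$ values.

For each such value, the inequalities in (4.6) confine $w$ to an interval of length $1/N(z_{k_j})\le(1.4^jr_0)^{-4}$. The exceptional set has measure at most
$$
\sum_{j\ge1}2^j(1.4^jr_0)^{-4}\le2r_0^{-4}.
$$
For every other $w$, the true run satisfies Lemma 4.1. Then $F(\theta_k)\ge\|z_k\|_2^2\to\infty$ and $\|g_k\|_2\ge\gamma_k\to\infty$. ∎

## 5. Divergence for Non-Euclidean Methods

With their averaging switched off, Adam and Shampoo are steepest descent methods for non-Euclidean norms [2]. We now show that this geometry causes the divergence.

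### 5.1. Preliminaries

We only need to know how a method reacts to a gradient that is much larger than all earlier ones.

**Definition 5.1.** A method has *response $u$ at $x\in\mathbb R^n$* if there are $C,\delta_0>0$ such that $\|\theta_{k+1}-\theta_k+u\|_2\le C\delta$ whenever $\delta\le\delta_0$, $\gamma>0$ and
$$
1+\|g_k-\gamma x\|_2+\sum_{l<k}\|g_l\|_2\le\delta\gamma.\tag{5.1}
$$

**Definition 5.2.** Pairs $(x_j,u_j)$, $j=0,1,2$, form an *escape cycle* if there are $c>0$ and a sequence with $\psi_{k+1}=\psi_k-u_k$ such that, for all $k\ge0$,
$$
\langle x_k,\psi_k\rangle=ck,\qquad\langle x_{k\pm1},\psi_k\rangle\le c(k-1).
$$

Let $\ell(t)=\exp(e^t)$. Up to an additive constant, this is the cumulant function of the Bell family of count distributions [4]. For any counts $y_j$, the ridge-penalized regression with the canonical link has the strongly convex objective
$$
F(\theta)=\sum_{j=0}^2\big(\ell(\langle x_j,\theta\rangle)-y_j\langle x_j,\theta\rangle\big)+\tfrac12\|\theta\|_2^2.\tag{5.2}
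$$

**Proposition 5.3.** *Let $(x_j,u_j)$ be an escape cycle, and let $\alpha>0$. Every method with response $\alpha u_j$ at $x_j$, for $j=0,1,2$, diverges catastrophically on (5.2) from a nonempty open set of initial points.*

*Proof.* Choose $r>0$ with $2r\max_j\|x_j\|_2\le\alpha c/3$. Let $T$ be a large integer, and let $\|\theta_0-\alpha\psi_{3T}\|_2<r$. Suppose inductively that $\|\theta_l-\alpha\psi_{l+3T}\|_2\le2r$ for $l\le k$.

Then $t_k=\langle x_k,\theta_k\rangle$ is at least $\alpha c(k+3T-1/3)$. The other two predictors at time $k$, and all predictors at earlier times, are at most $t_k-\alpha c/3$. Hence (5.1) holds with $x=x_k$, $\gamma=\ell'(t_k)$ and
$$
\delta=C(k+1)\,\frac{\ell'(t_k-\alpha c/3)+k+T}{\ell'(t_k)}.
$$
Because $\ell'(t)=\exp(t+e^t)$, this is at most $2^{-k-T}$ for all $k$ once $T$ is large. The errors in the steps sum to $O(2^{-T})<r$, which closes the induction. Thus $\|\theta_k\|_2\to\infty$, and strong convexity gives catastrophic divergence. ∎

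By (3.2), the pairs $(a_j,\operatorname{sign}(a_j))$ form an escape cycle. Every coordinatewise adaptive method with $\alpha_k=\alpha$ has response $\alpha\operatorname{sign}(a_j)$ at $a_j$, and so does Lion [5].

For $3\times3$ matrix parameters, Shampoo [9] and Muon [10] with exact orthogonalization have response $\alpha X(X^\top X)^{-1/2}$ at an invertible $X$. This follows because matrix powers are smooth at positive definite matrices. At $X=\operatorname{diag}(a_j)$, the response is $\alpha\operatorname{diag}(\operatorname{sign}a_j)$. Proposition 5.3 therefore covers all of these methods, for every constant learning rate, when decoupled weight decay is not used.

### 5.2. Steepest Descent in a General Norm

Let $\|\cdot\|$ be a strictly convex norm on $\mathbb R^n$ that is continuously differentiable away from zero. Write $J$ for its gradient and $\|\cdot\|_*$ for its dual norm. For $g\ne0$, let
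$$
D(g)=\arg\max_{\|u\|\le1}\langle g,u\rangle,
$$
and set $D(0)=0$. Away from zero, $D$ is the gradient of the dual norm and is continuous. By Alexandrov's theorem, the gradient of a convex function is differentiable almost everywhere [17, Theorem 13.51]. Also, $D(J(u))=u$ when $\|u\|=1$.

For $\alpha,\zeta>0$, normalized steepest descent and AdaGrad-Norm (see [23] for the Euclidean case) are
$$
\theta_{k+1}=\theta_k-\alpha D(g_k),\tag{5.3}
$$
$$
\theta_{k+1}=\theta_k-\alpha\frac{\|g_k\|_*}{b_k}D(g_k),\qquad b_k^2=\zeta+\sum_{l\le k}\|g_l\|_*^2.\tag{5.4}
$$
Both have response $\alpha D(x)$ at every $x\ne0$ where $D$ is differentiable.

Call unit vectors $u,v,w$ with $u+v+w=0$ an *equilateral triple*. The next lemma is in the tradition of the characterizations of inner product spaces in [1, 12].

**Lemma 5.4.** *If $n\ge3$ and the norm does not come from an inner product, then $J(u),J(v),J(w)$ are linearly independent for some equilateral triple.*

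*Proof.* Suppose that these three vectors are always dependent. No two of them are parallel. Otherwise, strict convexity would make two members of the triple equal up to sign, and the third would have norm $0$ or $2$. Hence each lies in the span of the other two.

Fix a unit vector $u$, and let $Q=\{v:\|v\|=\|u+v\|=1\}$. This is a compact $C^1$ manifold. Its tangent space at $v$ is orthogonal to $J(v)$ and $J(-u-v)$, and therefore to $J(u)$. So $\langle J(u),\cdot\rangle$ is locally constant on $Q$.

We claim that $Q$ is connected. In a plane containing $u$, consider the chords of the unit disk that are parallel to $u$. By symmetry and strict convexity, their length decreases continuously and strictly from $2$ to $0$ on each side of $\mathbb Ru$. Each open half-plane bounded by $\mathbb Ru$ thus contains exactly one point of $Q$. This gives a continuous bijection from the compact set $Q$ to the sphere of directions in $\mathbb R^n/\mathbb Ru$. That sphere is connected because $n\ge3$.

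For an equilateral triple, both $v$ and $w$ belong to $Q$. Consequently $\langle J(u),v-w\rangle=0$, and the same holds after cyclic permutation.

The equilateral triples form a compact $C^1$ submanifold of $\{u+v+w=0\}$, again because no two of the gradients are parallel. We have shown that the linear vector field
$$
(u,v,w)'=(v-w,\ w-u,\ u-v)
$$
is tangent to this manifold, so its flow preserves the manifold. Along the flow, $u''=-3u$. Thus $u$ traces a centered ellipse of unit vectors in the plane of the triple.

Every plane contains an equilateral triple, so the unit circle of every plane is an ellipse. The parallelogram law follows, and the norm comes from an inner product. ∎

**Lemma 5.5.** *Under the assumptions of Lemma 5.4, there is an escape cycle $(x_j,D(x_j))$ with $D$ differentiable at each $x_j$.*

*Proof.* Let $u_0,u_1,u_2$ be the triple from Lemma 5.4. Choose $e$ with $\langle J(u_j),e\rangle=1$ for all $j$. By strict convexity,
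$$
\langle J(u_{j+1}),u_j\rangle=-1-\langle J(u_{j+1}),u_{j+2}\rangle<0.\tag{5.5}
$$

The tangent hyperplanes of the unit sphere at the $u_j$ are distinct. The map that sums three unit vectors is therefore a submersion at this triple. For small $c>0$, there are nearby unit vectors with sum $-3ce$. Apply $J$ to them, and perturb the results to points $\tilde x_j$ where $D$ is differentiable. By continuity of $D$, we can arrange that
$$
\sum_jD(\tilde x_j)=-3c\,\tilde e,\qquad\text{with }\tilde e\to e\text{ and }\tilde x_j\to J(u_j)\text{ as }c\to0.
$$
Put $x_j=\tilde x_j/\langle\tilde x_j,\tilde e\rangle$. This positive rescaling changes neither the value of $D$ nor its differentiability, and $x_j\to J(u_j)$.

For small $c$, the $x_j$ are linearly independent. Let $\psi_{k+1}=\psi_k-D(x_k)$ for $k\in\mathbb Z$, and choose $\psi_0$ so that $\langle x_j,\psi_j\rangle=cj$ for $j=0,1,2$. Since $\psi_{k+3}=\psi_k+3c\tilde e$, we have $\langle x_k,\psi_k\rangle=ck$ for all $k$. Finally,
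$$
\langle x_{k-1},\psi_k\rangle=c(k-1)-\|x_{k-1}\|_*,\qquad\langle x_{k+1},\psi_k\rangle=c(k+1)+\langle x_{k+1},D(x_k)\rangle.
$$
By (5.5), both are at most $c(k-1)$ when $c$ is small. ∎

**Theorem 5.6.** *Let $n\ge3$ and $\alpha,\zeta>0$. Let the norm be strictly convex and continuously differentiable away from zero. Let $\mathcal F$ be the class of coercive convex functions on $\mathbb R^n$ with locally Lipschitz gradients. The following are equivalent.*

1. *The norm comes from an inner product.*
2. *For every $F\in\mathcal F$ and every $\theta_0$, the iterates of (5.3) are bounded.*
3. *For every $F\in\mathcal F$ and every $\theta_0$, the iterates of (5.4) satisfy $g_k\to0$.*

*If these statements fail, there is one objective of the form (5.2) on which both methods, for all $\alpha,\zeta>0$, diverge catastrophically from a nonempty open set of initial points.*

*Proof.* If the first statement fails, Lemma 5.5 and Proposition 5.3 give the final assertion. The second and third statements then fail as well.

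Suppose that the first statement holds. After a linear change of variables, the norm is $\|\cdot\|_2$, and we use the classical distance argument for subgradient methods [18]. Both methods take steps $-\sigma_kD(g_k)$ with $0\le\sigma_k\le\alpha$. Let $\bar F=\max_{\|\theta\|_2\le\alpha}F(\theta)$. If $F(\theta_k)>\bar F$, convexity gives $\langle g_k,\theta_k-\alpha D(g_k)\rangle>0$, so $\langle D(g_k),\theta_k\rangle>\alpha$. Then
$$
\|\theta_{k+1}\|_2^2\le\|\theta_k\|_2^2-2\alpha\sigma_k+\sigma_k^2\le\|\theta_k\|_2^2.
$$
Otherwise, $\theta_{k+1}$ is within distance $\alpha$ of the compact set $\{F\le\bar F\}$. The iterates of both methods are therefore bounded.

For (5.4), suppose that $b_k\to\infty$. The gradient is Lipschitz on a ball containing the iterates, so for all large $k$,
$$
F(\theta_k)-F(\theta_{k+1})\ge\frac{\alpha\|g_k\|_2^2}{2b_k}\ge\frac\alpha2(b_k-b_{k-1}).
$$
This contradicts the lower bound on $F$. Hence $\sum_k\|g_k\|_2^2<\infty$, and $g_k\to0$. ∎

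## 6. Conclusion

Catastrophic divergence occurs on a standard convex data science problem. It also occurs on a single coercive semialgebraic objective for all hyperparameters of the common coordinatewise methods. On the regressions of Theorem 3.1, Euclidean AdaGrad-Norm converges from every initial point while coordinatewise AdaGrad can diverge. Theorem 5.6 traces this difference to the geometry of the step.

The results have limits. The Poisson example needs large covariates and a constant learning rate. The other examples use initial points whose distance from the origin depends on the method. We also do not know whether the piecewise polynomial in Theorem 4.2 can be replaced by a polynomial. Within these limits, neither convexity nor semialgebraicity, even together with coercivity, makes coordinatewise adaptive methods reliable without a further safeguard.
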